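\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for Super-Twisting Adaptation\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkins and Fahimi adapt the last layer of a deep neural network (DNN) online with the super-twisting algorithm. They show that the prediction error vanishes in finite time when the derivative of the DNN input is known, and is ultimately bounded when that derivative is estimated. Both proofs end by invoking the matrix Lyapunov analysis of Moreno and Osorio. We give a self-contained proof of both theorems from one observation: the larger of the integrator error and the nominal rate of the prediction error decreases at least at a constant speed. Checking this takes two one-line inequalities. The proof covers vector outputs and gives explicit gains, settling times and ultimate bounds. It also replaces the requirement that the perturbation coefficient $\delta_2$ be small enough by the sharp condition $\delta_2<1$.
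\end{abstract}

\section{Introduction}

A deep neural network (DNN) fitted to one dynamical system loses accuracy when it is deployed on a slightly different one. Elkins and Fahimi \cite{ef} respond to this domain shift by freezing the hidden layers and moving the last layer in continuous time, so that the prediction error obeys the super-twisting algorithm (STA) \cite{levant93}. They prove finite-time stability when the input derivative is known \cite[Theorem 5.1]{ef}, and ultimate boundedness when it is estimated \cite[Theorem 5.3]{ef}.

Passing from the DNN to the STA is a substitution. The difficulty lies in the stability of the perturbed STA, which \cite{ef} takes from Theorems 2 and 3 of \cite{mo12}. In this work we prove that stability directly, with the function
\begin{equation}\label{eq:Vintro}
V=\max\bigl\{\,|e_2|,\ \bigl|e_2-k_1|e_1|^{1/2}\sign(e_1)\bigr|\,\bigr\},
\end{equation}
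where $e_1$ is the prediction error, $e_2$ is the integrator error and $k_1$ is a gain. Lemma~\ref{lem:main} shows that $V$ falls at least at a constant speed until it reaches a level set by the perturbation. Each theorem then follows by choosing two constants. No stability result is quoted.

\section{Motivating Example}

Take the scalar STA without perturbations, and set $u=k_1|e_1|^{1/2}\sign(e_1)$ and $w=e_2-u$. Wherever $e_1\neq0$,
\[
\dot e_1=w,\qquad \dot e_2=-k_2\sign(u),\qquad \dot w=\dot e_2-\frac{k_1^2}{2|u|}\,w .
\]
Either of $|e_2|$ and $|w|$ can grow, but the larger one cannot if $k_1^2>4k_2$. When $|e_2|$ is the larger, $u$ has the sign of $e_2$, so the relay reduces $|e_2|$ at speed $k_2$. When $|w|$ is the larger, $|u|\le2|w|$, so the damping term in $\dot w$ has size at least $k_1^2/4$ and overcomes the relay. The proof below is this calculation with the perturbations included.

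\section{Related Work}

The early analyses of the STA bound its trajectories by majorant curves \cite{levant93,levant98} or use homogeneity \cite{levant05}. Two later Lyapunov constructions are the closest to ours.

Moreno and Osorio \cite{mo08} introduced the function $2k_2|e_1|+\frac12e_2^2+\frac12w^2$, and in \cite{mo12} they treated general quadratic forms in $(|e_1|^{1/2}\sign(e_1),e_2)$. Their proofs pass through matrix equations or inequalities, eigenvalue bounds and a comparison argument. The variables $e_2$ and $w$ are theirs. So is the idea of handling the singular set $e_1=0$ by showing that trajectories cross it monotonically.

Seeber and Horn \cite{sh17} use a piecewise function, restated in \cite[Lemma 6.4]{sa25}. It equals $3|e_2|$ on a region where $e_1$ and $e_2$ have the same sign, and
\[
2\sqrt{e_2^2+3\alpha^2k_1^2|e_1|}-e_2\sign(e_1)
\]
elsewhere, with a parameter $\alpha\in(0,1)$. The use of $|e_2|$ on such a region is their idea. Their theorem concerns a perturbation of size $D$ in the second equation only, and it needs just $k_2>D$ and $k_1^2>k_2+D$. We ask for $k_1^2>4(k_2+D)$. This is more restrictive, but it costs nothing here, because the theorems of \cite{ef} assert the existence of gains.

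Seeber \cite{seeber23} treats measurement noise with another piecewise function. Zapf, Moreno and Horn \cite{zmh26} obtain a five-term smooth function at the standard tuning, with a computer-checked certificate. Polyhedral Lyapunov functions are classical for uncertain linear systems \cite{blanchini}, and \eqref{eq:Vintro} is polyhedral in the coordinates of \cite{mo12}. To our knowledge it has not been used for the STA. It simplifies the earlier proofs in three ways:

1) There is no matrix to find, no quadratic form to bound and no radical mixing the two states to differentiate.

2) The estimate is $\dot V\le-c$, so neither a comparison lemma nor homogeneity is needed.

3) One calculation handles the perturbations in both equations, and therefore both theorems.

\section{Background}

On vectors, $|\cdot|$, $\sign$, powers and their products act componentwise. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm and $\sigma(\cdot)$ for the largest singular value. A different choice of norm would only rescale the constants $D_y,\delta_1,\delta_2$ below. ``Absolutely continuous'' always means locally so.

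\subsection{DNN Basics}

The network has input $x(t)\in\mathbb R^n$, activation $\phi$ and output
\begin{equation}\label{eq:dnn}
\hat y=W_L\varphi+b_L\in\mathbb R^m,\qquad \varphi=\phi(a_{L-1}),
\end{equation}
where $a_1=W_1x+b_1$ and $a_j=W_j\phi(a_{j-1})+b_j$. Only $W_L$ and $b_L$ change online. Put $\Gamma=W_L\dot\varphi$.

Two conditions are needed for the update laws of \cite{ef} to make sense, and we assume them throughout. The feature vector $\varphi(t)$ is nonzero, since the laws divide by its norm. It is also absolutely continuous, which is automatic when $x$ is $C^1$ and $\phi$ is locally Lipschitz.

\subsection{The Super-Twisting Algorithm}

With gains $k_1,k_2>0$ and states $e_1,e_2\in\mathbb R^m$, the perturbed STA is
\begin{equation}\label{eq:sta}
\begin{split}
\dot e_1&=-k_1|e_1|^{1/2}\sign(e_1)+e_2+p_1,\\
\dot e_2&=-k_2\sign(e_1)+p_2,\qquad \|p_2\|\le D .
\end{split}
\end{equation}
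A solution is an absolutely continuous pair that satisfies \eqref{eq:sta} almost everywhere, where $\sign(0)$ may take any value in $[-1,1]$. This includes all Filippov solutions \cite{filippov}. Define
\[
u=k_1|e_1|^{1/2}\sign(e_1),\qquad w=e_2-u,\qquad V=\max\{\|e_2\|,\|w\|\}.
\]
Then $\dot e_1=w+p_1$, and the triangle inequality gives
\begin{equation}\label{eq:size}
\|e_2\|\le V,\qquad k_1\|e_1\|^{1/2}=\|u\|\le2V,\qquad V\le\|e_2\|+k_1\|e_1\|^{1/2}.
\end{equation}

\section{Online DNN Updates Using Super-Twisting Control}

Let $y'$ be the real-system signal to be predicted (the prime is not a derivative), and let $e_1=\hat y-y'$. Given $\Gamma$ or an estimate of it, denoted $\hat\Gamma$ in either case, the update laws of \cite{ef} are
\begin{equation}\label{eq:update}
\dot b_L=\tfrac12\bigl(-u-\hat\Gamma+\hat z_2\bigr),\qquad
\dot W_L=\dot b_L\frac{\varphi^T}{\|\varphi\|_2^2},\qquad
\dot{\hat z}_2=-k_2\sign(e_1).
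\end{equation}
Since $\dot W_L\varphi=\dot b_L$, differentiating \eqref{eq:dnn} gives
\begin{equation}\label{eq:yhat}
\dot{\hat y}=2\dot b_L+\Gamma=-u+\hat z_2+\Gamma-\hat\Gamma .
\end{equation}
Thus $e_1$ and $e_2=\hat z_2-\dot y'$ solve \eqref{eq:sta} with
\begin{equation}\label{eq:pert}
p_1=\Gamma-\hat\Gamma,\qquad p_2=-\ddot y' .
\end{equation}
All of the stability analysis is contained in the next lemma.

\begin{lemma}\label{lem:main}
Let $0\le\theta<1$ and $R\ge0$, and suppose that
\begin{equation}\label{eq:c}
c=\min\Bigl\{k_2-D,\ (1-\theta)\frac{k_1^2}{4}-k_2-D\Bigr\}>0 .
\end{equation}
If a solution of \eqref{eq:sta} has $\|p_1\|\le\theta V$ at almost every time at which $V>R$, then
\begin{equation}\label{eq:decay}
V(t)\le\max\{V(0)-ct,\ R\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t_0$ with $V(t_0)>R$. We show that $V+ct$ is nonincreasing near $t_0$. By continuity, the maximum defining $V$ is attained near $t_0$ only in components that attain it at $t_0$. Below, $e_1,e_2,u,w,p_1$ denote such a component. (For $m=1$ there is nothing to choose.)

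First, $e_1\ne0$ near $t_0$, except possibly at $t_0$ itself. Indeed, if $e_1(t_0)=0$, then $|w|=|e_2|=V$ at $t_0$, so $|w|>\theta V$ nearby. There $\dot e_1=w+p_1$ keeps the sign of $w$, and $e_1$ is strictly monotone.

On each side of $t_0$, therefore, $u$ and $V$ are absolutely continuous, and
\[
\dot u=\frac{k_1^2\,(w+p_1)}{2|u|}.
\]
Almost everywhere, the derivative of a finite maximum equals that of a term attaining it. This leaves two cases.
\begin{itemize}
\item If $V=|e_2|$, then $|e_2-u|\le|e_2|$ and $u\neq0$, so $e_2$ has the sign of $u$ and hence of $e_1$. Thus
\[
\dot V=\sign(e_1)\,\dot e_2\le-k_2+D\le-c .
\]
\item If $V=|w|$, then $|u|\le2V$ and $|p_1|\le\theta V$ give
\[
\dot V=\sign(w)\,(\dot e_2-\dot u)\le k_2+D-\frac{k_1^2\,(V-\theta V)}{4V}\le-c .
\]
\end{itemize}
Since $V$ is continuous at $t_0$, the function $V+ct$ is nonincreasing near $t_0$. It is therefore nonincreasing on every interval on which $V>R$. So $V$ falls at speed at least $c$ while above $R$ and cannot leave $[0,R]$, which is \eqref{eq:decay}.
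\end{proof}

\subsection{Case I: Known $\dot x$}

Here $\hat\Gamma=\Gamma$. The following is Theorem 5.1 of \cite{ef}, with the gains and the settling time made explicit.

\begin{theorem}\label{thm:one}
Let $D_y>0$, and choose gains with
\begin{equation}\label{eq:gains}
k_2>D_y,\qquad k_1^2>4(k_2+D_y).
\end{equation}
Put $c=\min\{k_2-D_y,\ k_1^2/4-k_2-D_y\}$. For every $C^2$ target with $\|\ddot y'\|\le D_y$, every solution of \eqref{eq:update} with $\hat\Gamma=\Gamma$ satisfies
\[
V(t)\le\max\{V(0)-ct,\ 0\}.
\]
Hence the origin $e_1=e_2=0$ is globally finite-time stable, with settling time at most $V(0)/c$. The stability is robust: these bounds hold for all such targets at once.
\end{theorem}

\begin{proof}
By \eqref{eq:pert}, $p_1=0$. Apply Lemma~\ref{lem:main} with $D=D_y$ and $\theta=R=0$. By \eqref{eq:size}, the bound $V(t)\le V(0)$ gives Lyapunov stability, and $V=0$ forces $e_1=e_2=0$.
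\end{proof}

For example, $k_1=4\sqrt{D_y}$ and $k_2=2D_y$ give $c=D_y$.

\subsection{Case II: Unknown or Estimated $\dot x$}

Now let $\phi$ be the ReLU, and let $\dot{\hat x}$ estimate $\dot x$. Put $J=S_{L-1}W_{L-1}\cdots S_1W_1$, where $S_j$ is the diagonal matrix of the ReLU slopes at $a_j$, each $0$ or $1$. Then $\dot\varphi=J\dot x$ almost everywhere. The kinks cause no trouble, because an absolutely continuous function has derivative zero almost everywhere on its zero set. The estimate of $\Gamma$ is $\hat\Gamma=W_LJ\dot{\hat x}$.

Theorem 5.3 of \cite{ef} is stated for perturbations that obey Equation (6) of that paper, namely
\begin{equation}\label{eq:class}
\|\Gamma-\hat\Gamma\|\le\delta_1+\delta_2\sqrt{\|e_1\|+\|e_2\|^2},
\end{equation}
with $\delta_1\ge0$ arbitrary and $\delta_2\geq0$ small enough. Spectral normalization, which enforces $\sigma(W_j)\le\gamma^{1/L}$ in training, serves to estimate the left side. For completeness we prove that estimate too (cf.\ \cite[Lemma 5.2]{ef}).

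\begin{lemma}\label{lem:sn}
If $\sigma(W_j)\le\gamma^{1/L}$ for $j<L$, then almost everywhere
\[
\|\Gamma-\hat\Gamma\|_2\le\sigma(W_L(t))\,\gamma^{(L-1)/L}\,\|\dot x-\dot{\hat x}\|_2 .
\]
In particular, $\|\Gamma-\hat\Gamma\|_2\le\gamma\|\dot x-\dot{\hat x}\|_2$ whenever $\sigma(W_L(t))\le\gamma^{1/L}$.
\end{lemma}

\begin{proof}
We have $\Gamma-\hat\Gamma=W_LJ(\dot x-\dot{\hat x})$, each $\sigma(S_j)\le1$, and $\sigma$ is submultiplicative.
\end{proof}

The next theorem contains Theorem 5.3 of \cite{ef}. It holds for any activation and any estimate that satisfy \eqref{eq:class}.

\begin{theorem}\label{thm:two}
Let $D_y>0$ and let the gains satisfy \eqref{eq:gains}. Fix $\theta$ with $0<\theta<1-4(k_2+D_y)/k_1^2$. Let $c>0$ be given by \eqref{eq:c} with $D=D_y$, and put $\kappa=\sqrt{1+4/k_1^2}$. Suppose that $y'$ is $C^2$ with $\|\ddot y'\|\le D_y$, and that \eqref{eq:class} holds with $\delta_2<\theta/\kappa$. Then every solution of \eqref{eq:update} satisfies \eqref{eq:decay} with
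\[
R=\frac{\delta_1}{\theta-\kappa\delta_2}.
\]
Hence the errors are globally ultimately bounded:
\[
\|e_1(t)\|\le\frac{4R^2}{k_1^2},\qquad \|e_2(t)\|\le R\qquad\text{for } t\ge V(0)/c .
\]
If $\delta_1=0$, the origin is globally finite-time stable.
\end{theorem}

\begin{proof}
By \eqref{eq:size} and \eqref{eq:class}, $\|p_1\|\le\delta_1+\kappa\delta_2V$, which is at most $\theta V$ when $V\ge R$. Apply Lemma~\ref{lem:main}, and then \eqref{eq:size}.
\end{proof}

As $k_1\to\infty$ with $k_2$ fixed, $\kappa\to1$ and $\theta$ may be taken to tend to $1$. So every $\delta_2<1$ is covered by suitable gains, and $R\to\delta_1/(1-\delta_2)$.

In both theorems the parameters cannot escape in finite time. On a bounded interval, \eqref{eq:decay} bounds $e_1$, $e_2$ and $p_1$, and hence $\hat y$, $\hat z_2$ and $\dot{\hat y}$. By \eqref{eq:update} and \eqref{eq:yhat},
\[
\dot W_L=\frac{(\dot{\hat y}-W_L\dot\varphi)\,\varphi^T}{2\|\varphi\|_2^2}.
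\]
This is a linear equation for $W_L$ with integrable coefficients, so $W_L$ and $b_L=\hat y-W_L\varphi$ stay bounded on that interval.

\section{Analytical Examples}

Two examples show the limits of Theorem~\ref{thm:two}. Neither is used in the proofs above. Both take a network with one hidden ReLU neuron, with $W_1=1$, $b_1=0$, $\gamma=1$, $x\equiv1$ and $y'\equiv0$. Then $\varphi=1$, $e_1=W_2+b_2$, $e_2=\hat z_2$ and $p_1=-W_2\dot{\hat x}$. The gains are arbitrary.

\textit{Example 1: the threshold $\delta_2<1$ is sharp.} Let $\dot{\hat x}\equiv a$. The constants $W_2=1$, $b_2=-1$, $\hat z_2=a$ solve \eqref{eq:update}, with $e_1=0$, $e_2=a$ and $p_1=-a$. Condition \eqref{eq:class} reads $|a|\le\delta_1+\delta_2|a|$. If $\delta_2\ge1$, every $a$ is allowed, so there is no ultimate bound. If $\delta_2<1$, the value $a=\delta_1/(1-\delta_2)$ is allowed, so the limiting value of $R$ cannot be improved.

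\textit{Example 2: condition \eqref{eq:class} cannot be dropped.} The laws \eqref{eq:update} need not preserve the bound on $\sigma(W_L)$ imposed in training. As a result, normalized training and a bounded error in $\dot x$ do not suffice by themselves. Let $\dot{\hat x}\equiv-\eta$ for any $\eta>0$, and put $\lambda=4k_2/\eta$. Start from $W_2=b_2=0$ and $\hat z_2=\lambda+k_1^2/\eta$. Since $\dot W_2=\dot b_2$, we have $p_1=\eta e_1/2$. While $e_1\ge0$, the inequalities $k_1\sqrt{e_1}\le\eta e_1/4+k_1^2/\eta$ and $e_2\ge e_2(0)-k_2t$ give
\[
\frac{d}{dt}(e_1-\lambda t)\ge\frac\eta4\,(e_1-\lambda t).
\]
Now $e_1(0)=0$ and $\dot e_1(0)>0$, so $e_1\ge\lambda t$ up to the first return of $e_1$ to zero. There is therefore no return, and $e_1\to\infty$.

This failure is avoided by freezing $W_L$ and doubling $\dot b_L$ in \eqref{eq:update}, which leaves the error equations \eqref{eq:sta} and \eqref{eq:pert} unchanged. If $\|\dot x-\dot{\hat x}\|_2\le\eta$, Lemma~\ref{lem:sn} then gives \eqref{eq:class} for all time, with $\delta_1=\gamma\eta$ and $\delta_2=0$.

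\section{Conclusion}

Both convergence theorems of Elkins and Fahimi follow from the decrease of $\max\{\|e_2\|,\|w\|\}$. The relay reduces the first term when it is the larger, and the square-root feedback reduces the second when it is the larger. The resulting linear decay gives the gains, the settling time and the ultimate bound in closed form.

\begin{thebibliography}{99}

\bibitem{ef} J.~G. Elkins and F.~Fahimi, ``Control-theoretic techniques for online adaptation of deep neural networks in dynamical systems,'' arXiv:2402.00761, 2024.

\bibitem{levant93} A.~Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol.~58, pp.~1247--1263, 1993.

\bibitem{mo12} J.~A. Moreno and M.~Osorio, ``Strict Lyapunov functions for the super-twisting algorithm,'' \emph{IEEE Trans. Automat. Control}, vol.~57, pp.~1035--1040, 2012.

\bibitem{levant98} A.~Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol.~34, pp.~379--384, 1998.

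\bibitem{levant05} A.~Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol.~41, pp.~823--830, 2005.

\bibitem{mo08} J.~A. Moreno and M.~Osorio, ``A Lyapunov approach to second-order sliding mode controllers and observers,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~2856--2861, 2008.

\bibitem{sh17} R.~Seeber and M.~Horn, ``Stability proof for a well-established super-twisting parameter setting,'' \emph{Automatica}, vol.~84, pp.~241--243, 2017.

\bibitem{sa25} R.~Seeber and B.~Andritsch, ``Proper implicit discretization of the super-twisting controller---without and with actuator saturation,'' \emph{Automatica}, vol.~173, 112027, 2025; arXiv:2406.16094.

\bibitem{seeber23} R.~Seeber, ``Worst-case error bounds for the super-twisting differentiator in presence of measurement noise,'' \emph{Automatica}, vol.~152, 2023.

\bibitem{zmh26} M.~Zapf, J.~A. Moreno, and M.~Horn, ``Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms,'' arXiv:2612.02656, 2026.

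\bibitem{blanchini} F.~Blanchini, ``Nonquadratic Lyapunov functions for robust control,'' \emph{Automatica}, vol.~31, pp.~451--461, 1995.

\bibitem{filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}

\end{document}
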